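# Manifold Distances beyond Similitudes: A Classification for Warps That Are Smooth outside a Bounded Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—The manifold distance compares two patterns after the best transformation in a given group. We determine every such distance obtained by adding to the similitudes of $\mathbb R^d$, $d\ge2$, a family of invertible warps, each of which is projective or is $C^2$ outside a bounded set. Inside that set, a warp need only be measurable and nonsingular. If the added warps are all projective or all Möbius, the result is the similitude, affine, Möbius, or projective distance. In every other case, the generated group approximates every volume-preserving rearrangement of space, and the distance depends only on intensity histograms. The closed groups that arise in this second case are indexed by the closed subgroups of the positive reals. Consequently, a continuous feature on $L^2(\mathbb R^d)$ that is invariant to the similitudes and to one such warp, neither projective nor Möbius, cannot distinguish an image from any rearrangement of it. The main step is a measurable counterpart of Jordan's theorem on permutation groups.

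**Index Terms**—Transformation invariance, manifold distance, nonrigid registration, nonsingular transformations.

## 1 Introduction

A recognition system should give the same answer on two views of the same object, and different answers on different objects. The first requirement calls for invariance to many transformations, and the second limits how many can be allowed. Exact invariance also propagates: a function that ignores two transformations ignores all their compositions. Choosing a transformation model therefore means choosing a group.

The *manifold distance* (MD) measures what remains once the group is chosen. It is the distance between the sets of transformed versions of two patterns, and no continuous invariant feature separates two patterns whose MD is zero. Kokiopoulou and Frossard [1] gave a globally convergent method for computing the MD under translations, rotations, and isotropic scalings, that is, under the similitude group. They proposed affine and nonrigid models as the next step. This raises a question that precedes any algorithm: which larger groups give a meaningful distance? The group of all diffeomorphisms is known to be too large. One might still hope for an intermediate model, generated for instance by one small fixed distortion applied at all positions, orientations, and sizes.

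We show that there is no such model. We allow any family of generators, provided that each is projective or is $C^2$ outside a bounded set. This includes diffeomorphisms, warps defined on a bounded mesh, cut-and-paste operations within an image frame, and distortions of the frame that are nowhere continuous. Up to reflections, only four geometric distances occur: the similitude, affine, Möbius, and projective ones. Every other choice gives a distance between histograms, and we identify the closure of the generated group exactly.

For smooth warps, one can differentiate and use the classical theory of Lie algebras of vector fields. The main difficulty lies with measurable warps, which have no derivative and may scatter a ball into dust. We make no attempt to control this scattering. To move one piece of a pattern, we send the other pieces far away, apply the warp, and bring them back by the exact inverse operation. The damage done on the way out is undone on the way back. Any rearrangement can then be assembled piece by piece.

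Section 2 reviews earlier work, and Section 3 defines warps and their groups. Section 4 states the classification. Sections 5 and 6 prove its measurable and smooth parts. Section 7 derives consequences for distances, invariant features, and registration.

## 2 Related Work

Work on the MD has mainly concerned its computation for a given model. The tangent distance [2] linearizes the manifold, the multiresolution distance [3] uses coarse-to-fine descent, and [1] uses sparse expansions and DC programming. Later work gives approximation guarantees for affine matching [4] and builds invariant networks from alignment algorithms [5]. Elastic matching is NP-complete [6].

It is well understood that invariance to *all* deformations discards too much. Diffeomorphisms approximate very general maps in $L^p$ [7], and under changes of viewpoint and contrast only topological information survives [8]. For this reason, metamorphosis distances [9] penalize deformations, and scattering transforms [10] require only stability to them. These works do not describe the groups between the similitudes and all deformations.

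The closest results concern smooth vector fields. The primitive Lie algebras of vector fields were studied by Lie and Cartan [11]. Ogievetsky [12] observed that the affine and conformal algebras together generate all polynomial fields. In control theory, suitable families of flows generate or approximate general diffeomorphisms [13]. Universality theorems for deep networks use affine-invariant families of fields [14], affine fields together with a nonlinear one [15], or families of coupling layers [16]. Section 6 follows this line. Its algebraic lemma is classical, and its use of polynomial approximation is in the manner of Andersén and Lempert [17]. These methods do not apply to a warp that is only measurable.

Intermediate groups have also been studied for homeomorphisms in the uniform topology, by Le Roux [18] and by Kwakkel and Tal [19], and for permutations of $\mathbb Q^d$, by Kaplan and Simon [20]. The model for Section 5 is the theorem of Jordan and Wielandt: an infinite primitive permutation group with a nontrivial element of finite support contains the alternating group [21]. We also borrow Krieger's ratio set [22] and the exhaustion argument from Dye's theory of full groups [23]. We are not aware of an earlier classification that allows measurable generators.

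## 3 Transformation Manifolds Generated by Warps

### 3.1 Patterns and Warps

Throughout, $d\ge2$, and a pattern is a real function $s\in L^2(\mathbb R^d)$. All sets are measurable, $|A|$ is the volume of $A$, and maps that agree almost everywhere are identified.

A *warp* is a bimeasurable bijection $T$ between subsets of $\mathbb R^d$ of full measure that is *nonsingular*, meaning that $T$ and $T^{-1}$ preserve null sets. Its Jacobian $J_T>0$ is defined by $|TA|=\int_AJ_T$. It satisfies the chain rule and equals $|\det DT|$ where $T$ is $C^1$. Two warps that agree on a set have the same Jacobian there. As in [1], transformations act unitarily:

$$U(T)s=(s\circ T^{-1})\,J_{T^{-1}}^{1/2}. \tag{1}$$

We write $T_n\to T$ if $U(T_n)s\to U(T)s$ for every pattern $s$. The warps form a topological group, and all closures are taken in this group.

**Lemma 1.** *We have $T_n\to T$ if and only if the maps $T_n$ and their Jacobians converge to $T$ and $J_T$ in measure on every bounded set.*

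**Proof.** See Appendix A.1. □

### 3.2 Groups and Distances

A group $\Gamma$ of warps defines the manifold distance

$$\mathrm{MD}_\Gamma(s,p)=\inf_{T\in\Gamma}\|U(T)s-p\|. \tag{2}$$

By unitarity, this is a pseudometric. It does not change when $\Gamma$ is replaced by its closure.

Let $\mathrm{SIM}(d)$ be the group generated by translations, rotations, and isotropic scalings. We call the following four Lie groups *classical*:

- the group of similitudes, with reflections allowed;
- the affine group;
- the Möbius group, generated by the similitudes and the inversion $\iota(x)=x/|x|^2$;
- the projective group.

Each has at most two connected components.

There is a second family of groups containing $\mathrm{SIM}(d)$. Let $\Lambda$ be a closed subgroup of the multiplicative group $\mathbb R_+$, so that $\Lambda$ is $\{1\}$, $\lambda^{\mathbb Z}$ with $\lambda>1$, or $\mathbb R_+$. Put

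$$G_\Lambda=\{T:\ \text{for some } c>0,\ J_T(x)\in c\Lambda \text{ for almost every } x\}. \tag{3}$$

Each $G_\Lambda$ contains every volume-preserving warp, and $G_{\mathbb R_+}$ is the group of all warps. These groups are closed by Lemma 1, since the condition $J_T(x)/J_T(y)\in\Lambda$ passes to limits.

**Lemma 2.** *If a sequence in a classical group $H$ converges in measure on some ball to a warp, then it converges in the Lie group $H$. In particular, $H$ is a closed group of warps, and its two topologies agree.*

**Proof.** See Appendix A.2. □

## 4 Problem Formulation

We want to list the distances (2) obtained by enlarging $\mathrm{SIM}(d)$. Call a warp *admissible* if it is projective or if it is $C^2$ outside some bounded set. Call it *local* if it is the identity outside some bounded set. Every local warp is admissible. An *essential value* of $J_T$ is a positive number all of whose neighborhoods have preimages of positive measure.

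**Theorem 1.** *Let $d\ge2$, let $\mathcal W$ be any family of admissible warps, and let $G$ be the closure of the group generated by $\mathcal W$ and $\mathrm{SIM}(d)$.*

1. *If the members of $\mathcal W$ are all projective, or all Möbius, then $G$ is a classical group or the identity component of one.*
2. *In every other case, $G=G_\Lambda$. Here $\Lambda$ is the closed subgroup of $\mathbb R_+$ generated by the ratios $a/b$, where $a$ and $b$ are essential values of the same Jacobian $J_T$, $T\in\mathcal W$.*

All three types of $\Lambda$ occur. Rotating a ball while fixing its exterior gives $\{1\}$. A local warp whose Jacobian takes exactly the values $1/2$, $1$, and $2$ gives $2^{\mathbb Z}$. A local diffeomorphism that does not preserve volume gives $\mathbb R_+$.

The proof depends on whether $G$ contains a local warp other than the identity. If it does, we show that $G=G_\Lambda$, with no regularity assumption (Proposition 1). If it does not, we show that all admissible elements of $G$ lie in one classical group (Proposition 2).

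## 5 Groups That Contain a Local Warp

**Proposition 1.** *Let $d\ge2$. A closed group of warps that contains $\mathrm{SIM}(d)$ and a local warp other than the identity equals $G_\Lambda$ for some $\Lambda$.*

In this section, $G$ is such a group and $h\in G$ is a nontrivial local warp. After conjugating by a similitude, we may represent $h$ by a Borel map that sends the closed unit ball $B$ into itself and fixes all other points. For $\sigma\in\mathrm{SIM}(d)$, the *copy* $\sigma h\sigma^{-1}$ belongs to $G$ and is the identity outside $\sigma B$.

We use the following fact twice. For $x\ne y$, the map

$$\sigma\mapsto(\sigma x,\sigma y) \tag{4}$$

is a submersion from $\mathrm{SIM}(d)$ onto the pairs of distinct points, because it is an orbit map of a transitive action.

### 5.1 Clearing a Region

We first show that $G$ can fix a given set while sending nearly everything around it far away.

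**Lemma 3.** *Let $K$ be a finite union of pairwise disjoint closed cubes, $C$ a bounded set disjoint from $K$, $D$ a ball, and $\varepsilon>0$. There is $u\in G$ that is the identity on $K$ and satisfies $|C\cap u^{-1}D|<\varepsilon$.*

**Proof.** The open set $O=\mathbb R^d\setminus K$ is connected, since $d\ge2$.

*Case 1: $h$ preserves volume.* Let $\Sigma$ be the open set of similitudes with $\sigma B\subset O$, and let $u$ range over the group generated by the corresponding copies of $h$. Let $f$ be the element of least norm in the closed convex hull of the indicators $1_{uC}$ in $L^2$. It vanishes on $K$. Being unique, it is invariant under all these copies, so $f\circ\sigma\circ h=f\circ\sigma$ for each $\sigma\in\Sigma$.

By Fubini's theorem, there is $x\in B$ with $h(x)\ne x$ such that $f(\sigma h(x))=f(\sigma x)$ for almost every $\sigma\in\Sigma$. Apply (4) with $y=h(x)$. The image of $\Sigma$ contains all pairs of distinct points in a small enough neighborhood of any given point of $O$. Hence $f$ is almost everywhere constant near each point of $O$. Since $O$ is connected and has infinite volume, $f=0$.

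Some convex combination of the $1_{uC}$ therefore has inner product less than $\varepsilon$ with $1_D$. For one of its terms, $|C\cap u^{-1}D|=|uC\cap D|<\varepsilon$.

*Case 2: $h$ does not preserve volume.* For a local warp $g$, define its total displacement

$$m(g)=\int(g(x)-x)\,dx.$$

The functions $v=h-\mathrm{id}$ and $w=J_{h^{-1}}-1$ are nonzero, integrable, and compactly supported. For the translated copy $h_a(x)=x+v(x-a)$, a change of variables gives

$$m(h_a\circ h)=2m(h)+\int v(y-a)\,w(y)\,dy. \tag{5}$$

The last integral does not vanish for all $a$, because the Fourier transforms of $v$ and $w$ are nonzero and real analytic. Thus $h$ or some $h_a\circ h$ has nonzero total displacement. Conjugating it by similitudes, we obtain local warps $g_j=\mathrm{id}+v_j\in G$, $1\le j\le2d$, whose total displacements are the vectors $\pm e_1,\dots,\pm e_d$.

Let $V$ be a smooth vector field with compact support in $O$, and let $F_t$ be its flow. Write $V=\sum_j\psi_j\,m(g_j)$ with nonnegative $\psi_j\in C_c^\infty(O)$ and $Z=\sum_j\int\psi_j>0$. Draw $(j,a)$ with density $\psi_j(a)/Z$ and apply the warp

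$$x\mapsto x+r\,v_j\big((x-a)/r\big). \tag{6}$$

This warp belongs to $G$, and it fixes $K$ when $r$ is small. Let $P_r\varphi(x)$ be the expected value of $\varphi$ at the image of $x$. Substituting $a=x-ry$ gives

$$\begin{aligned}P_r\varphi(x)-\varphi(x)&=\frac{r^d}{Z}\sum_j\int\big[\varphi(x+rv_j(y))-\varphi(x)\big]\,\psi_j(x-ry)\,dy\\&=\frac{r^{d+1}}{Z}\,V(x)\cdot\nabla\varphi(x)+O(r^{d+2}).\end{aligned} \tag{7}$$

The error is uniform in $x$ and over functions $\varphi$ of bounded $C^2$ norm.

Take $r^{d+1}=Z/N$ and $\varphi\in C_c^\infty(\mathbb R^d)$. The functions $\varphi_t=\varphi\circ F_t$ satisfy $\partial_t\varphi_t=V\cdot\nabla\varphi_t$. By (7), $\|P_r\varphi_t-\varphi_{t+1/N}\|_\infty=o(1/N)$, uniformly for $0\le t\le1$. Since $P_r$ does not increase the supremum norm,

$$P_r^N\varphi\to\varphi\circ F_1\quad\text{uniformly as } N\to\infty. \tag{8}$$

Let $D'$ be the ball concentric with $D$ and of twice the radius. Cover $C$, up to measure $\varepsilon/2$, by finitely many disjoint closed balls in $O$. A finite composition $F$ of flows as above carries all these balls outside $D'$: shrink them, and then drag them one at a time along paths in $O$.

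Choose a smooth $\varphi$ with $1_D\le\varphi\le1_{D'}$, so that $\int_C\varphi\circ F\le\varepsilon/2$. Applying (8) to each factor of $F$, we obtain a random composition $u$ of warps (6) with $\mathbb E\int_C\varphi\circ u<\varepsilon$. Some realization of $u$ has the required properties. □

### 5.2 Moving One Piece at a Time

Let $\phi:A\to A'$ be a nonsingular bijection between bounded sets. We call $\phi$ *attainable* if, for every $\varepsilon>0$, some element of $G$ agrees with $\phi$ on $A$ outside a set of measure less than $\varepsilon$. By absolute continuity, compositions of attainable maps are attainable. We call $\phi$ *piecewise local* if $A$ has a countable partition on each piece of which $\phi$ agrees with a local element of $G$.

**Lemma 4.** *A piecewise local map $\phi:A\to A'$ between disjoint bounded sets is attainable.*

**Proof.** Consider first one piece. Let $g\in G$ be local, and let $P$ and $C$ be bounded sets with $C$ disjoint from $P\cup gP$. We claim that the map equal to $g$ on $P$ and to the identity on $C$ is attainable.

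Approximate $P\cup gP$ in measure by a finite union $K$ of disjoint closed cubes. The sets $C\cap K$ and $\{x\in P: x\notin K\text{ or }g(x)\notin K\}$ can be made as small as we wish. Let $D$ be a ball outside which $g$ is the identity. Take $u$ from Lemma 3, applied to $C\setminus K$, and consider

$$S=u^{-1}gu\in G. \tag{9}$$

If $x$ and $g(x)$ lie in $K$, then $S(x)=g(x)$. If $u(x)\notin D$, then $S(x)=x$. This proves the claim.

For the lemma, we may discard a set of small measure and assume that there are finitely many pieces $A_1,\dots,A_N$. At step $i$, move $A_i$ to $\phi A_i$ while fixing

$$C_i=\bigcup_{j<i}\phi A_j\ \cup\ \bigcup_{j>i}A_j.$$

Since $A$ and $A'$ are disjoint, $C_i$ is disjoint from $A_i\cup\phi A_i$. Each step is attainable by the claim, and their composition is $\phi$. □

### 5.3 Prescribing the Jacobian

Let $\Lambda$ be the closed subgroup of $\mathbb R_+$ generated by the essential values of the Jacobians of the local elements of $G$.

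**Lemma 5.** *Let $A$ and $A'$ have positive measure, and let $\lambda\in\Lambda$ and $\varepsilon>0$. There are a local $g\in G$ and a set $A_0\subset A$ of positive measure such that $gA_0\subset A'$ and $|\log(J_g/\lambda)|<\varepsilon$ on $A_0$.*

**Proof.** Let $\mathcal R$ be the set of $\lambda>0$ for which the conclusion holds for all $\varepsilon$ and all $A=A'$. This is the ratio set. It is closed and contains $1$. It is stable under inversion, by using $g^{-1}$ on $gA_0$. It is stable under products, by applying the property a second time to the set $gA_0$.

Let $\lambda$ be an essential value of $J_g$, with $g\in G$ local. Choose a ball $D$ outside which $g$ is the identity, large enough that $P=\{x\in D:|\log(J_g(x)/\lambda)|<\varepsilon\}$ has positive measure. If $a$ is a density point of $A$ and $\sigma_r(x)=a+rx$, then $|D\setminus\sigma_r^{-1}A|\to0$ as $r\to0$. For small $r$, the points $x\in P$ for which both $\sigma_rx$ and $\sigma_rg(x)$ lie in $A$ therefore form a set of positive measure. The warp $\sigma_rg\sigma_r^{-1}$ shows that $\lambda\in\mathcal R$. Hence $\Lambda\subset\mathcal R$.

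Now let $A$ and $A'$ be arbitrary. For each $x$ with $h(x)\ne x$, the similitudes with $\sigma x\in A$ and $\sigma h(x)\in A'$ have positive Haar measure, by (4). By Fubini's theorem, some copy $g_1$ of $h$ maps a set $A_1\subset A$ of positive measure into $A'$. Shrink $A_1$ so that $|\log(J_{g_1}/\mu)|<\varepsilon/2$ on it, for an essential value $\mu\in\Lambda$. Finally, apply the property $\lambda/\mu\in\mathcal R$ to the set $g_1A_1$, with tolerance $\varepsilon/2$, and compose. □

**Proof of Proposition 1.** We first show that every warp $T$ with $J_T\in\Lambda$ belongs to $G$. Fix bounded sets $B_1,\dots,B_k$ and $\varepsilon>0$. Choose disjoint bounded sets $A_1,\dots,A_N$ of positive measure, with bounded images under $T$, such that:

- each $B_j$ contains a union $B_j'$ of some of the $A_i$ with $|B_j\setminus B_j'|<\varepsilon$;
- on $A_i$, we have $|\log(J_T/\lambda_i)|<\varepsilon$ for some $\lambda_i\in\Lambda$.

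Let $\tau$ be a translation that moves $\bigcup_iA_i$ off $\bigcup_iTA_i$.

For each $i$, take a maximal family of maps given by Lemma 5 for $\lambda_i$, with disjoint domains in $\tau A_i$ and disjoint ranges in $TA_i$. The family is countable, so it defines a piecewise local map $\phi_i$. By maximality, its domain is all of $\tau A_i$ or its range is all of $TA_i$, up to a null set. In either case, the range has measure at least $e^{-\varepsilon}\lambda_i|A_i|$.

By Lemma 4, the union of the $\phi_i$ is attainable. Composing with $\tau$, we find $S\in G$ that agrees with each $\phi_i\circ\tau$ on a subset of $A_i$ whose image has measure at least $e^{-2\varepsilon}\lambda_i|A_i|$. On that image, both $U(S)1_{A_i}$ and $U(T)1_{A_i}$ are at least $(e^{\varepsilon}\lambda_i)^{-1/2}$. Hence

$$\langle U(S)1_{A_i},U(T)1_{A_i}\rangle\ge e^{-3\varepsilon}|A_i|. \tag{10}$$

All cross terms are nonnegative, so $\|U(S)1_{B_j'}-U(T)1_{B_j'}\|^2\le6\varepsilon|B_j|$. Indicators of bounded sets span a dense subspace of $L^2$, and $G$ is closed. Thus $T\in G$. Composing with scalings gives $G_\Lambda\subset G$.

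Conversely, let $T\in G$, and let $a\ne b$ be essential values of $J_T$. Choose disjoint bounded sets $A$ and $A'$ on which $J_T$ is close to $a$ and to $b$, respectively, and shrink one of them so that $|TA|=|TA'|>0$. By the isomorphism theorem for nonatomic Lebesgue spaces, some volume-preserving warp $S$ exchanges $TA$ and $TA'$ and fixes everything else. We have just shown that $S\in G$. The element $T^{-1}ST$ is local, so its Jacobian lies in $\Lambda$. On $A$, this Jacobian is as close to $a/b$ as we wish. Hence $a/b\in\Lambda$, and $T\in G_\Lambda$. □

## 6 Groups That Contain No Local Warp

**Proposition 2.** *Let $G$ be a closed group of warps that contains $\mathrm{SIM}(d)$ and no local warp other than the identity. There is a classical group $H$ with the following properties.*

1. *If $T\in G$ is $C^2$ near $x_0$ and $DT(x_0)$ is invertible, then $T$ agrees near $x_0$ with an element of $H$.*
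2. *Every admissible element of $G$ belongs to $H$.*
3. *If $G\subset H$, then $G$ contains the identity component of $H$.*

### 6.1 Tangent Vector Fields

A $C^1$ vector field $X$ on an open set $O$ is *tangent to $G$* if, for every compact $K\subset O$,

$$\inf_T\|T-\mathrm{id}-tX\|_{C^1(K)}=o(|t|)\qquad(t\to0), \tag{11}$$

where $T$ ranges over the elements of $G$ that are $C^1$ near $K$. Let $\mathcal V(O)$ be the set of these fields, and let $\mathfrak g$ be the set of polynomial fields in $\mathcal V(\mathbb R^d)$.

**Lemma 6.** *Tangent fields have the following properties.*

1. *$\mathcal V(O)$ is a vector space. Tangency is preserved by $C^1$ limits on compact sets and by affine changes of coordinates that belong to $G$.*
2. *If $X\in\mathfrak g$ and its flow $F_t$ exists on a compact set $K$ for all times between $0$ and $t_0$, then $F_{t_0}$ is a limit in $C^1(K)$ of elements of $G$.*
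3. *$\mathfrak g$ is a Lie algebra containing the infinitesimal similitudes.*
4. *If $Z\in\mathcal V(O)$ is $C^\infty$ and $x_0\in O$, then each homogeneous Taylor term of $x\mapsto Z(x_0+x)$ belongs to $\mathfrak g$.*

**Proof.**

1. The composition of $\mathrm{id}+tX+o(t)$ and $\mathrm{id}+tY+o(t)$ is $\mathrm{id}+t(X+Y)+o(t)$ in $C^1(K)$, if the first expansion holds on a compact neighborhood of $K$. The remaining statements follow directly from (11).
2. Take $T_N=\mathrm{id}+(t_0/N)X+o(1/N)$ in $C^1$ on a compact neighborhood of the trajectories from $K$. The iterates of $T_N$ and their derivatives form Euler schemes, with local error $o(1/N)$, for the flow and its variational equation. The discrete Gronwall inequality gives $T_N^N\to F_{t_0}$ in $C^1(K)$.
3. For $t>0$, the commutator of the flows of $X$ and $Y$ at time $\sqrt t$ is $\mathrm{id}+t[X,Y]+o(t)$ in $C^1(K)$. By item 2, its four factors can be approximated by elements of $G$ to any accuracy. For $t<0$, exchange $X$ and $Y$. The infinitesimal similitudes are tangent because their flows lie in $G$.
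4. By item 1, the field $Z_r(x)=Z(x_0+rx)$ is tangent on any given ball for all small $r\ge0$. The quotients $r^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjZ_{jr}$ converge in $C^1$ on compact sets to $k!$ times the Taylor term of degree $k$. □

The possible algebras are described by the following classical fact.

**Lemma 7.** *Let $\mathfrak g$ be a Lie algebra of polynomial vector fields on $\mathbb R^d$, $d\ge2$, that contains the infinitesimal similitudes. Then one of the following holds:*

1. *$\mathfrak g$ is the Lie algebra of a classical group;*
2. *$\mathfrak g$ contains all divergence-free polynomial fields;*
3. *$d=2$ and $\mathfrak g$ contains all holomorphic polynomial fields.*

**Proof.** See Appendix A.3. □

### 6.2 Rigidity

**Proof of Proposition 2.** We first exclude the last two cases of Lemma 7 by producing a local warp in each.

In the divergence-free case, choose $\chi\in C_c^\infty(\mathbb R^d)$ such that the time-one map $F$ of the field $(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ is not the identity. Approximate $\chi$ by polynomials in $C^2$ on larger and larger balls. The corresponding fields lie in $\mathfrak g$, and their time-one maps converge to $F$ in $C^1$ on compact sets. Lemmas 6 and 1 give $F\in G$, a contradiction.

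In the holomorphic case, let $K_n$ be the union of the disk $|z|\le1-1/n$ and the slit annulus

$$\{z:\ 1+1/n\le|z|\le n,\ \operatorname{dist}(z,[0,\infty))\ge1/n\}.$$

Its complement is connected. Apply Runge's theorem on $K_{2n}$ to the function equal to $iz$ on the disk and to $0$ on the slit annulus. By Cauchy's estimates, the approximating polynomials converge in $C^1$ near $K_n$. Their time-one maps converge in $C^1(K_n)$ to the warp that rotates the unit disk by one radian and fixes its exterior. The $K_n$ increase to a set of full measure, so this local warp belongs to $G$, again a contradiction.

Therefore $\mathfrak g$ is the Lie algebra of a classical group $H$. It is finite dimensional, and its fields have degree at most two. It follows that every field $X$ tangent to $G$ on a ball agrees with an element of $\mathfrak g$ on each smaller concentric ball. Indeed, mollifications of $X$ are tangent there, as $C^1$ limits of combinations of translates of $X$. By item 4 of Lemma 6, their third derivatives vanish and they belong to $\mathfrak g$. So does their limit $X$.

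*Property 1.* The warps $(T(x_0+rx)-T(x_0))/r$ belong to $G$ and converge to $DT(x_0)$ as $r\to0$. Hence the affine map $A(x)=T(x_0)+DT(x_0)x$ belongs to $G$ and preserves $\mathfrak g$. It also belongs to $H$. This is clear when $H$ is the affine or projective group. In the other two cases, $DT(x_0)$ normalizes the skew-symmetric matrices, so it is a multiple of an orthogonal matrix.

Put $T_0(x)=A^{-1}T(x_0+x)$, so that $T_0(0)=0$ and $DT_0(0)=I$. Near the origin, the warps $x\mapsto T_0^{-1}(e^tT_0(x))$ of $G$ form the flow of the $C^1$ field $X=(DT_0)^{-1}T_0$. Thus $X$ is tangent to $G$, and it agrees near $0$ with an element of $\mathfrak g$. Since $X(0)=0$ and $DX(0)=I$, we have $X(x)=x+Q(x)$ with $Q\in\mathfrak g$ homogeneous of degree two.

Let $R\in H$ be the time $-1$ map of $Q$. Either $Q=0$ and $R=\mathrm{id}$, or, for some $b\ne0$,

$$\begin{aligned}Q(x)&=\langle b,x\rangle x,& R(x)&=x/(1+\langle b,x\rangle)&&\text{(projective case)},\\ Q(x)&=2\langle b,x\rangle x-|x|^2b,& R(x)&=\iota(\iota(x)+b)&&\text{(Möbius case)}.\end{aligned} \tag{12}$$

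In each case, differentiation gives $(DR)^{-1}R=x+Q(x)$. The map $S=T_0\circ R^{-1}$ therefore satisfies $DS(x)\,x=S(x)$ near $0$, so it is homogeneous of degree one. Since $DS(0)=I$, it is the identity. We conclude that, near $x_0$,

$$T(x)=\rho(x):=A\big(R(x-x_0)\big),\qquad\rho\in H. \tag{13}$$

*Property 2.* A projective element of $G$ belongs to $H$ by property 1, because rational maps that agree on an open set are equal. Suppose that $T\in G$ is $C^2$ on the exterior $\Omega$ of a closed ball. Since $J_T>0$, the open subset of $\Omega$ where $DT$ is invertible is not empty. Let $V$ be one of its components. On $V$, the warp $T$ equals a single map $\rho$ of the form (13).

If $x\in\Omega$ were a boundary point of $V$, it would not be a pole of $\rho$, because $T$ is continuous at $x$. Then $DT(x)=D\rho(x)$ would be invertible, which is impossible. Since $\Omega$ is connected, $V=\Omega$.

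We claim that $\rho\in G$. This is clear if $Q=0$. The projective case of (12) cannot occur, since its hyperplane of poles would meet $\Omega$. In the Möbius case, the flow of $Q$ exists for all times in $[-1,0]$ outside a ray, so $R\in G$ by Lemmas 6 and 1. This proves the claim. Now $\rho^{-1}T$ is a local element of $G$, and so $T=\rho$.

*Property 3.* Let $X\in\mathfrak g$. For small $t$, its flow $F_t\in H$ is a uniform limit on the unit ball of elements of $G$, by Lemma 6. If $G\subset H$, Lemma 2 gives $F_t\in G$. These flows generate the identity component of $H$. □

### 6.3 Completion of the Classification

**Proof of Theorem 1.** If $G$ has no nontrivial local element, Proposition 2 gives a classical group $H$ containing $\mathcal W$. By Lemma 2, $G\subset H$. By property 3, $G$ is $H$ or its identity component.

In case 1, $G$ lies in the projective or the Möbius group. It thus has no nontrivial local element, and the previous paragraph applies.

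In case 2, $\mathcal W$ lies in no classical group, so $G$ has a nontrivial local element. Proposition 1 gives $G=G_{\Lambda'}$ for some $\Lambda'$. Since $\mathcal W\subset G_{\Lambda'}$, we have $\Lambda\subset\Lambda'$, and hence $G_\Lambda\subset G$. Conversely, $G_\Lambda$ is a closed group containing the generators, so $G\subset G_\Lambda$. □

## 7 Consequences

### 7.1 The Nonclassical Distances

Define the *energy histogram* $\nu_s$ of a pattern as the image of the measure $s(x)^2dx$ under

$$x\mapsto\big(\operatorname{sign}s(x),\ s(x)^2\bmod\Lambda\big)\in\{\pm\}\times\mathbb R_+/\Lambda.$$

For $\Lambda=\{1\}$, it is equivalent to the ordinary histogram of nonzero intensities. For $\Lambda=\mathbb R_+$, it records only the energies of the positive and negative parts $s_+$ and $s_-$. We write $s_\pm^*$ for the decreasing rearrangements of these parts on $(0,\infty)$.

**Corollary 1.** *In case 2 of Theorem 1, $\nu_s=\nu_p$ implies $\mathrm{MD}_G(s,p)=0$. Hence $\mathrm{MD}_G(s,p)$ depends only on $\nu_s$ and $\nu_p$. For $\Lambda=\{1\}$,*

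$$\mathrm{MD}_G(s,p)^2=\inf_{c>0}\ \sum_\pm\int_0^\infty\big(\sqrt c\,s_\pm^*(ct)-p_\pm^*(t)\big)^2dt, \tag{14}$$

*and for $\Lambda=\mathbb R_+$,*

$$\mathrm{MD}_G(s,p)^2=(\|s_+\|-\|p_+\|)^2+(\|s_-\|-\|p_-\|)^2. \tag{15}$$

**Proof.** Suppose that $\nu_s=\nu_p$, and normalize the common energy to one. For each sign, divide $\mathbb R_+/\Lambda$ into countably many cells of logarithmic diameter less than $\varepsilon$. The parts of $s$ and $p$ lying over a cell have equal energy. The energy measures have no atoms, so these parts can be cut into pairs of sets $(A_i,B_i)$ of equal energy, on which $s^2$ and $p^2$, respectively, vary by a factor of at most $e^\varepsilon$. Then $|B_i|/|A_i|$ is within a factor $e^{3\varepsilon}$ of some $\lambda_i\in\Lambda$.

Keep finitely many pairs that carry all but $\varepsilon$ of the energy, and shrink one set in each pair so that $|B_i|=\lambda_i|A_i|$. Let $T\in G_\Lambda$ map each $A_i$ onto $B_i$ with Jacobian $\lambda_i$, and preserve volume between the complements, which both have infinite measure. On the $B_i$, the ratio of $U(T)s$ to $p$ is $e^{O(\varepsilon)}$. Elsewhere, both have energy $O(\varepsilon)$. Thus $\mathrm{MD}_G(s,p)=0$, and the triangle inequality gives the second statement.

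For any $s'=U(T)s$, we have $\langle s',p\rangle\le\langle s'_+,p_+\rangle+\langle s'_-,p_-\rangle$. The Cauchy–Schwarz inequality gives the lower bound in (15). If $J_T=1/c$, then $(s'_\pm)^*(t)=\sqrt c\,s_\pm^*(ct)$, and the Hardy–Littlewood inequality $\int fg\le\int f^*g^*$ gives the lower bound in (14).

For the upper bounds, replace $s$ and $p$ by patterns with the same histograms. In (15), take their positive and negative parts to be constant on two fixed disjoint cubes. In (14), lay out the rearrangements of the two parts along the two halves of the tube $\mathbb R\times(0,1)^{d-1}$, and stretch the first coordinate. □

### 7.2 Invariant Features

**Corollary 2.** *Let $T$ be one admissible warp that is neither projective nor Möbius, and let $\Lambda$ be given by Theorem 1 for $\mathcal W=\{T\}$. Suppose that $\nu_s=\nu_p$, as holds whenever $p$ is a volume-preserving rearrangement of $s$. Let $\Phi$ be a similitude-invariant map from $L^2(\mathbb R^d)$ to a metric space.*

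1. *If $\Phi$ is continuous and invariant under $T$, then $\Phi(s)=\Phi(p)$.*
2. *For every $\varepsilon>0$, there is an integer $N$, independent of $\Phi$, with the following property. If $\Phi$ is $L$-Lipschitz and $\operatorname{dist}(\Phi(U(T)q),\Phi(q))\le\delta$ for all $q$ with $\|q\|=\|s\|$, then $\operatorname{dist}(\Phi(s),\Phi(p))\le N\delta+L\varepsilon$.*

**Proof.** By Corollary 1, some finite composition $S$ of similitudes and the warps $T^{\pm1}$ satisfies $\|U(S)s-p\|<\varepsilon$. Letting $\varepsilon\to0$ gives item 1. For item 2, let $N$ be the number of factors $T^{\pm1}$ in $S$. Each of them changes $\Phi$ by at most $\delta$. □

Thus a similitude-invariant classifier with a given Lipschitz constant cannot become arbitrarily insensitive to $T$, uniformly over patterns of a given energy, while keeping a fixed margin between an image and a scrambled version of it.

### 7.3 Registration

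**Corollary 3.** *Let $T$ be an admissible warp that is neither projective nor Möbius, and suppose that $J_T$ is continuous and nonconstant on some ball. Then every warp is a limit of finite compositions of similitudes and $T^{\pm1}$. Such compositions carry any probability density to within any prescribed $L^1$ error of any other.*

**Proof.** The essential values of $J_T$ contain an interval, so $\Lambda=\mathbb R_+$ in Theorem 1. For densities $f$ and $g$, apply (15) to $\sqrt f$ and $\sqrt g$. The image of $f$ under a warp $S$ is $(U(S)\sqrt f)^2$, and its $L^1$ distance from $g$ is at most $2\|U(S)\sqrt f-\sqrt g\|$. □

In such a model, any two nonnegative images of unit energy can be registered with arbitrarily small error. Equivalently, an invertible network with this single nonlinearity, its inverse, and similitude layers can approximate any density from any other.

### 7.4 Discussion

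The restriction $d\ge2$ is necessary, since increasing warps of the line preserve order. Rotations cannot be dropped either. The warps whose first coordinate is an affine function of $x_1$ form a closed group that contains the translations, the scalings, and many local warps.

The collapse is not caused by the normalizing factor in (1). Appendix A.1 shows that $T_n\to T$ implies $s\circ T_n\to s\circ T$ in measure on bounded sets, for every bounded $s$. Consider a feature of bounded images that is continuous for this convergence and invariant under plain composition with the generators. In case 2 of Theorem 1, it is invariant under all volume-preserving warps.

The results have two limits. First, they give no bound on the number of compositions needed, and they do not affect distances that bound or penalize the total deformation. Second, we have not classified all closed groups containing $\mathrm{SIM}(d)$. Propositions 1 and 2 show that any further group has no nontrivial local element, and that its elements are locally projective or Möbius wherever they are $C^2$ local diffeomorphisms. Whether generators that are irregular on an unbounded set can produce such a group remains open.

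## 8 Conclusions

We have classified the manifold distances in dimension $d\ge2$ generated by the similitudes and by warps that are projective or $C^2$ outside a bounded set. Up to reflections, the similitude, affine, Möbius, and projective distances are the only ones that depend on the spatial arrangement of a pattern. All the others compare histograms. A single nontrivial local warp, however small or irregular, is enough to cause this collapse. Within this class, a nonrigid extension of the manifold distance can retain geometry only by giving up exact group invariance.

## Appendix A

### A.1 Proof of Lemma 1

**Proof.** By unitarity, $T_n\to T$ if and only if $U(T_n)^{-1}f=(f\circ T_n)J_{T_n}^{1/2}$ converges to $U(T)^{-1}f$ for all $f$ in a dense set. Suppose that the maps and Jacobians converge in measure on bounded sets, and let $f$ be continuous with compact support. Every subsequence of $U(T_n)^{-1}f$ has a further subsequence converging almost everywhere to $U(T)^{-1}f$. All these functions have the same norm, so the convergence holds in $L^2$.

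Conversely, suppose that $T_n\to T$, and let $f$ be a Gaussian. For every bounded measurable $\varphi$,

$$\varphi\circ T_n=\frac{U(T_n)^{-1}(\varphi f)}{U(T_n)^{-1}f}\to\varphi\circ T$$

in measure on bounded sets. Taking $\varphi(x)=\arctan x_i$ gives the convergence of the maps. The Jacobians converge because $J_{T_n}^{1/2}=U(T_n)^{-1}f/(f\circ T_n)$. □

### A.2 Proof of Lemma 2

**Proof.** It suffices to treat the projective and Möbius groups, since the other two are closed subgroups of the projective group. Suppose that a subsequence leaves every compact subset of $H$.

In the projective case, normalize the matrices and pass to a subsequence converging to a nonzero singular matrix. The maps then converge almost everywhere to a map with values in a proper projective subspace. In the Möbius case, a subsequence converges to a constant, possibly $\infty$, outside one point [24]. Neither limit agrees with a warp on a ball.

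The sequence is therefore relatively compact in $H$. Its cluster points agree on a ball, so they are equal. Conversely, convergence in $H$ implies convergence as warps, by Lemma 1. □

### A.3 Proof of Lemma 7

**Proof.** Let $E(x)=x$. For a field $X$ homogeneous of degree $k$, we have $[E,X]=(k-1)X$, so $\mathfrak g$ is the sum of its homogeneous parts $\mathfrak g_k$. Brackets with constant fields show that $\mathfrak g$ is closed under differentiation, and hence under translation. Traceless symmetric matrices form an irreducible module for the rotations. Therefore $\mathfrak g_1$ is either $\mathbb RI\oplus\mathfrak{so}(d)$ or $\mathfrak{gl}(d)$.

In the first case, $DX(a)\in\mathbb RI\oplus\mathfrak{so}(d)$ for all $X\in\mathfrak g$ and all $a$, so every field of $\mathfrak g$ is conformal. For $d\ge3$, the infinitesimal form of Liouville's theorem says that conformal fields are infinitesimal Möbius maps [25]. Their quadratic parts, given in (12), form an irreducible module for the rotations. Thus $\mathfrak g$ is the similitude or the Möbius algebra.

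For $d=2$, conformal fields are holomorphic, and rotation invariance gives $\mathfrak g_k=0$ or $\mathfrak g_k=\mathbb Cz^k$ for $k\ge2$. If some $\mathfrak g_k$ with $k\ge3$ is nonzero, differentiation gives $z^2,z^3\in\mathfrak g$. The relation $[z^2,z^k]=(k-2)z^{k+1}$ then gives all holomorphic polynomials. Otherwise, $\mathfrak g$ is again the similitude or the Möbius algebra.

In the second case, we use a standard consequence of Pieri's rule [26]. For $k\ge2$, the homogeneous fields of degree $k$ are the direct sum of two nonisomorphic irreducible $\mathfrak{gl}(d)$-modules: the divergence-free fields $\mathcal D_k$, and the fields $qE$ with $q$ homogeneous of degree $k-1$.

If $\mathcal D_2\subset\mathfrak g$, then $\mathcal D_k\subset\mathfrak g$ for all $k$, by induction, because

$$[x_1^2\partial_2,\ x_2^k\partial_1]=kx_1^2x_2^{k-1}\partial_1-2x_1x_2^k\partial_2$$

is a nonzero element of $\mathcal D_{k+1}$.

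Otherwise, $\mathfrak g_2$ is zero or consists of all $qE$ with $q$ linear. The cubic fields $x_2^3\partial_1$ and $x_1^2E$ each have a partial derivative that is not of this form. Hence $\mathfrak g_3$ contains neither irreducible summand, so $\mathfrak g_3=0$. All higher parts vanish by differentiation, and $\mathfrak g$ is the affine or the projective algebra. □

## References

[1] E. Kokiopoulou and P. Frossard, "Minimum Distance between Pattern Transformation Manifolds: Algorithm and Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence,* vol. 31, no. 7, 2009.

[2] P. Simard, Y. LeCun, J. Denker, and B. Victorri, "Transformation Invariance in Pattern Recognition—Tangent Distance and Tangent Propagation," *Neural Networks: Tricks of the Trade,* 1998.

[3] N. Vasconcelos and A. Lippman, "A Multiresolution Manifold Distance for Invariant Image Similarity," *IEEE Trans. Multimedia,* vol. 7, no. 1, 2005.

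[4] S. Korman, D. Reichman, and G. Tsur, "Tight Approximation of Image Matching," arXiv:1111.1713, 2011.

[5] S. Buchanan, J. Yan, E. Haber, and J. Wright, "Resource-Efficient Invariant Networks: Exponential Gains by Unrolled Optimization," arXiv:2203.05006, 2022.

[6] D. Keysers and W. Unger, "Elastic Image Matching Is NP-Complete," *Pattern Recognition Letters,* vol. 24, 2003.

[7] Y. Brenier and W. Gangbo, "$L^p$ Approximation of Maps by Diffeomorphisms," *Calculus of Variations and Partial Differential Equations,* vol. 16, 2003.

[8] G. Sundaramoorthi, P. Petersen, V.S. Varadarajan, and S. Soatto, "On the Set of Images Modulo Viewpoint and Contrast Changes," *Proc. IEEE Conf. Computer Vision and Pattern Recognition,* 2009.

[9] A. Trouvé and L. Younes, "Metamorphoses through Lie Group Action," *Foundations of Computational Math.,* vol. 5, 2005.

[10] S. Mallat, "Group Invariant Scattering," *Comm. Pure and Applied Math.,* vol. 65, no. 10, 2012.

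[11] É. Cartan, "Les groupes de transformations continus, infinis, simples," *Annales Scientifiques de l'École Normale Supérieure,* vol. 26, 1909.

[12] V.I. Ogievetsky, "Infinite-Dimensional Algebra of General Covariance Group as the Closure of Finite-Dimensional Algebras of Conformal and Linear Groups," *Lettere al Nuovo Cimento,* vol. 8, 1973.

[13] A.A. Agrachev and M. Caponigro, "Controllability on the Group of Diffeomorphisms," *Annales de l'Institut Henri Poincaré C,* vol. 26, 2009.

[14] J. Cheng, Q. Li, T. Lin, and Z. Shen, "Interpolation, Approximation and Controllability of Deep Neural Networks," preprint, 2023.

[15] Y. Duan and Y. Cai, "A Minimal Control Family of Dynamical Systems for Universal Approximation," preprint, 2023.

[16] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama, "Coupling-Based Invertible Neural Networks Are Universal Diffeomorphism Approximators," *Advances in Neural Information Processing Systems,* 2020.

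[17] E. Andersén and L. Lempert, "On the Group of Holomorphic Automorphisms of $\mathbb C^n$," *Inventiones Mathematicae,* vol. 110, 1992.

[18] F. Le Roux, "On Closed Subgroups of the Group of Homeomorphisms Preserving a Measure," *Transformation Groups,* vol. 19, 2014.

[19] F. Kwakkel and F. Tal, "Homogeneous Transformation Groups of the Sphere," preprint, 2013.

[20] I. Kaplan and P. Simon, "The Affine and Projective Groups Are Maximal," *Trans. American Math. Soc.,* vol. 368, 2016.

[21] J.D. Dixon and B. Mortimer, *Permutation Groups.* Springer, 1996.

[22] W. Krieger, "On the Araki–Woods Asymptotic Ratio Set and Non-Singular Transformations of a Measure Space," *Contributions to Ergodic Theory and Probability,* Springer, 1970.

[23] H.A. Dye, "On Groups of Measure Preserving Transformations I," *American J. Math.,* vol. 81, 1959.

[24] F.W. Gehring and G.J. Martin, "Discrete Quasiconformal Groups I," *Proc. London Math. Soc.,* vol. 55, 1987.

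[25] S. Kobayashi, *Transformation Groups in Differential Geometry.* Springer, 1972.

[26] W. Fulton and J.
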